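# Even with the right mixture: more data can multiply the risk of maximum likelihood clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**
The learning curve of *k*-means can go up. The known example is discrete and its increase is minute, so one may hope that Gaussian clusters, soft assignments, or a correctly specified likelihood remove the effect. This paper shows that they do not. We first determine the exact high-dimensional limit of the learning curves of 2-means, soft 2-means, and maximum likelihood on a mixture of two spherical Gaussians, one of which is rare. The three learners share one limit: a sawtooth with infinitely many upward jumps, the first of which can exceed 25%. Our main result concerns samples that are much larger than the dimension. For every $k\ge2$, there are $k$-component Gaussian mixtures on which an arbitrarily small relative increase in sample size multiplies the expected Kullback–Leibler risk of correctly specified maximum likelihood by an arbitrarily large factor. Both results let the dimension grow. In fixed dimension, the question of eventual monotonicity remains open.

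**Keywords** Learning curve · Monotonicity · *k*-Means clustering · Gaussian mixture · Maximum likelihood · Multiple descent

## 1 Introduction

*k*-Means and Gaussian mixtures are the two standard tools of center-based clustering, and a mixture of spherical Gaussians is the distribution on which both are supposed to be at their best. Much is known about when the clusters of such a mixture can be recovered (Lesieur et al., 2016; Even et al., 2024). We ask whether these learners, on such data, at least do not get worse when the training set grows.

A learner with this property is called monotonic (Viering et al., 2019). Empirical risk minimizers need not be monotonic (Loog et al., 2019), and Loog et al. (2023) extended this finding to clustering. They proved that 1-means is monotonic, but that for every $N\ge14$ there is a three-point distribution on which 2-means deteriorates from $N$ to $N+1$ observations. The increase that they certify is of order $N^{-4}$. They ask whether passing to Gaussian mixtures, with their soft assignments and their log-likelihood, improves matters. They also anticipate the objection that such examples are artificial.

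The most favorable case for the likelihood is a correctly specified model, and Viering and Loog (2022) ask whether maximum likelihood is then monotonic. Sellke and Yin (2025) proved that it is for a single Gaussian with unknown mean and covariance, and for Gamma scale families. Their results do not cover mixtures.

### 1.1 Contributions and outline

We answer the question about mixtures in the negative, and show that the failure can be large. Theorem 1 gives the limiting learning curve on a mixture of two Gaussians in closed form. It is the same for hard and soft assignments, and it jumps up infinitely often. Theorem 2 shows, for any fixed $k\ge2$, that there is no bound on the factor by which correctly specified maximum likelihood can deteriorate.

One mechanism underlies both results. A fitted component can be spent on a rare true cluster or on overfitting a large one. The training gain from the first option is proportional to the number of points seen from the rare cluster, which is an integer. The gain from the second is sharply concentrated and grows with $N$. Whenever it overtakes the gain from $j$ rare points, all samples with exactly $j$ such points switch to the worse solution at nearly the same sample size.

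Section 2 fixes the setting and credits the tools that we use. Section 3 states the theorems, Sects. 4 and 5 prove them, and Sect. 6 discusses their scope.

## 2 Preliminaries and additional related work

### 2.1 Three learners and their learning curves

Let $x_1,\dots,x_N$ be i.i.d. from a distribution $D$ on $\mathbb R^d$. Write $\varphi$ for the standard normal density, $\varphi_a=\varphi(\cdot-a)$, and $\mathcal G_k$ for the class of mixtures $\sum_{l=1}^k w_l\varphi_{m_l}$.

**Definition 1** (learners and curves)

- *k-Means* minimizes $\sum_i\min_l\|x_i-m_l\|^2$. With $R_D(m)=\mathbb E_{x\sim D}\min_l\|x-m_l\|^2$, its curve is $E_{\rm hard}(N)=\mathbb E R_D(\hat m)-\inf_mR_D(m)$.
- *Soft k-means* maximizes the likelihood over the mixtures in $\mathcal G_k$ with equal weights. Its curve is $E_{\rm soft}(N)=\mathbb E\,\mathrm{KL}(D\|\hat f)$.
- *Maximum likelihood* maximizes the likelihood over all of $\mathcal G_k$. Its curve is $E_{\rm ML}(N)=\mathbb E\,\mathrm{KL}(D\|\hat f)$.

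Each curve equals, up to an additive constant, the expected test value of the loss used in training. As in Loog et al. (2023), optimization is global. Our results hold for every measurable choice of optimizer.

We may take all fitted weights to be positive, by duplicating a component if necessary. With responsibilities $r_{il}=w_l\varphi_{m_l}(x_i)/\hat f(x_i)$, the likelihood equations give

$$m_l=\frac{\sum_ir_{il}x_i}{\sum_ir_{il}}\qquad\text{and, for free weights,}\qquad w_l=\frac1N\sum_ir_{il}.\tag{1}$$

### 2.2 The Parisi constant

Let $W$ be a symmetric $N\times N$ matrix with independent centered normal entries, of variance 1 above the diagonal and 2 on it. Put $Q_W(u)=u^TWu/\sqrt N$. The limit

$$2P_*:=\lim_{N\to\infty}\mathbb E\max_{\sigma\in\{\pm1\}^N}Q_W(\sigma/\sqrt N)$$

exists (Guerra & Toninelli, 2002). The number $P_*\approx0.763$ is the ground state energy of the Sherrington–Kirkpatrick model, which also governs extremal cuts of random graphs (Dembo et al., 2017). We only need

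$$2/\pi\le P_*\le\sqrt{\log2}.\tag{2}$$

The lower bound comes from the signs of the leading eigenvector of $W$ (Aizenman et al., 1987). The upper bound is the usual one for a maximum of $2^N$ normal variables.

### 2.3 Related phenomena and tools

Peaking, or double descent, can also occur in correctly specified problems. It appears where the sample size meets the capacity of the learner (Belkin et al., 2019; Loog & Viering, 2022), whereas our ascents occur at $N\ll d$ and at $N\gg d$. Wrappers such as that of Bousquet et al. (2022) enforce monotonicity by changing the learner. We study the learners as they are.

That an extra mixture component gains an unbounded amount of log-likelihood on pure noise was discovered by Hartigan (1985). In one dimension the gain has order $\log\log N$ (Liu & Shao, 2004). Our Lemmas 3 and 4 are a high-dimensional counterpart. Their second-moment and net arguments are close to those of Montanari and Zhou (2022) for projections of Gaussian point clouds.

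We use Gaussian concentration, the Poincaré and Sudakov–Fernique inequalities, and the standard singular value bounds for Gaussian matrices without further comment. For matrices, $\|\cdot\|$ is the operator norm.

## 3 Main theoretical results

For $k=1$ and $D\in\mathcal G_1$, we have $E_{\rm hard}=2E_{\rm soft}=2E_{\rm ML}=d/N$. A second component changes this picture.

**Theorem 1** *Let $k=2$ and $\lambda>0$. As $d\to\infty$, let $p\to0$ with $pd\to\infty$, and let*

$$D=(1-p)\varphi+p\varphi_\mu,\qquad\|\mu\|^2=2P_*\sqrt{\lambda d/p}.$$

*If $Np\to t\in(0,\infty)$ and $t\notin\{\lambda,4\lambda,9\lambda,\dots\}$, then $E_{\rm hard}(N)/(pd)$, $2E_{\rm soft}(N)/(pd)$, and $2E_{\rm ML}(N)/(pd)$ all converge to*

$$\Psi(t)=\frac1t\Bigg(1+e^{-t}\sum_{0\le j<\sqrt{t/\lambda}}\frac{t^j}{j!}\Bigg).$$

The function $\Psi$ jumps up at every $t=\lambda j^2$ with $j\ge1$. The first jump is by a factor $1+\lambda/(1+e^\lambda)$, which is about $1.27$ for $\lambda=1$. Since $D$ does not depend on $t$, a single mixture of two Gaussians in sufficiently high dimension produces as many ascents as we like, for all three learners at once.

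Theorem 1 concerns $N\ll d$, where the risk is large. The next result concerns $N\gg d$, where the model is correct and has already been estimated accurately.

**Theorem 2** *Let $k\ge2$, $K\ge1$, and $\varepsilon>0$. For every sufficiently large $d$, there are a mixture $D\in\mathcal G_k$, with $k$ distinct means and positive weights, and a sample size $N\ge d/\varepsilon$ such that*

$$K\,E_{\rm ML}(N)<E_{\rm ML}(N+d)<\varepsilon.$$

For instance, with two components, adding less than one percent to the training set can make the expected risk a hundred times larger.

## 4 Proof of Theorem 1

We show that the best split of pure noise is balanced, and compare its gain with that of isolating the rare points. A balanced split estimates the mean of the large cluster from half of the data, which doubles the excess risk.

### 4.1 Two-group partitions and their score

In this section $N\to\infty$ and $d/N\to\infty$. The $N\times d$ data matrix is $X=Z+s\mu^T$, where $Z$ has independent standard normal entries and $s\in\{0,1\}^N$ marks the rare points.

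Describe a partition by its smaller group $T$, so that $1\le|T|\le N/2$. Let $\sigma_T$ equal $-1$ on $T$ and $1$ elsewhere, and put

$$a=1-\frac{2|T|}N,\qquad u_T=\frac{\sigma_T-a\mathbf 1}{\sqrt{N(1-a^2)}}.$$

Then $\|u_T\|=1$, and the within-group sum of squares equals

$$\sum_i\|x_i-\bar x\|^2-\|X^Tu_T\|^2.\tag{3}$$

We measure the contribution of the noise by $Q_Z(u)=(\|Z^Tu\|^2-d)/\sqrt{dN}$.

### 4.2 Two preparatory lemmas

Let $H$ be the binary entropy in nats.

**Lemma 1** *We have $\mathbb E\max_TQ_W(u_T)\to2P_*$. For $0<\varepsilon<\frac12$, the number $\limsup\mathbb E\max_{|T|\le\varepsilon N}Q_W(u_T)$ is strictly below $2P_*$ and at most $2\sqrt{H(\varepsilon)}$.*

**Proof** A maximum of $Q_W$ over unit vectors is a $\sqrt{2/N}$-Lipschitz function of independent standard normal variables. Exchanging the expectation with the maximum over the sizes $|T|$ therefore costs $O(\sqrt{\log N/N})$. Let $M(a)$ be the expected maximum over sets of size $(1-a)N/2$. Counting these sets gives

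$$M(a)\le2\sqrt{H((1-a)/2)}.\tag{4}$$

For two such sets, put $q=\langle\sigma_T,\sigma_{T'}\rangle/N$. Then

$$(1-a^2)\big(1-\langle u_T,u_{T'}\rangle^2\big)=\frac{(1-q)(1+q-2a^2)}{1-a^2}\le1-q^2.$$

Since $\mathbb E(Q_W(u)-Q_W(u'))^2=4(1-\langle u,u'\rangle^2)/N$, the Sudakov–Fernique inequality yields

$$\sqrt{1-a^2}\,M(a)\le B(a):=\mathbb E\max_{\langle\sigma,\mathbf 1\rangle=aN}Q_W(\sigma/\sqrt N).$$

To bound $B(a)$, we use the second-moment calculation for spiked matrices (see Perry et al., 2018). Let $F(W)=\max_\sigma Q_W(\sigma/\sqrt N)$ and $W'=W+\kappa vv^T/\sqrt N$, where $\kappa=1-1/N$ and $v$ is independent and uniform on $\{\pm1\}^N$. The law of $W$ is invariant under conjugation by diagonal sign matrices. Restricting the maximum to $\langle\sigma,v\rangle=aN$ thus shows that $\mathbb EF(W')\ge B(a)+\kappa a^2$.

With $v'$ an independent copy of $v$, the density of $W'$ with respect to $W$ has second moment

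$$\mathbb E\exp\big(\kappa^2\langle v,v'\rangle^2/(2N)\big)\le(1-\kappa^2)^{-1/2}\le\sqrt N.$$

As $\operatorname{Var}F(W)\le2/N$, Cauchy–Schwarz gives $\mathbb EF(W')-\mathbb EF(W)=O(N^{-1/4})$. Hence, with $o(1)$ independent of $a$,

$$M(a)\le\frac{2P_*-a^2+o(1)}{\sqrt{1-a^2}}.\tag{5}$$

For $a>0$, the limit of the right-hand side is below $2P_*$ exactly when $1+\sqrt{1-a^2}>2P_*$. By (2), this holds for $a\le0.74$, because $1+\sqrt{1-0.74^2}>1.67>2\sqrt{\log2}$. For $a\ge0.74$, use (4) and $\sqrt{H(0.13)}<0.63<2/\pi$. This proves all the upper bounds.

For the lower bound, sign invariance shows that the maximizer in $F(W)$ is uniform up to sign. Its average entry tends to zero in probability, so the corresponding $T$ has $\|u_T-\sigma_T/\sqrt N\|\to0$ in probability. Because $\mathbb E\|W\|^2=O(N)$, it follows that $\mathbb E\max_TQ_W(u_T)\ge2P_*-o(1)$. □

**Lemma 2** *For deterministic nonempty sets $V$ of at most $2^N$ unit vectors, $\max_VQ_Z-\mathbb E\max_VQ_W\to0$ in probability.*

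**Proof** We use Lindeberg's replacement method, as in Chatterjee (2005). Both processes can be written as $(dN)^{-1/2}\sum_{l=1}^d\xi_l(u)$ with independent summands. For $Q_Z$, take $\xi_l(u)=\langle u,Z_l\rangle^2-1$, with $Z_l$ the columns of $Z$. For $Q_W$, take $\xi_l(u)=u^TW_lu$, with $W_l$ independent copies of $W$. Both kinds of summand have mean zero and covariance $2\langle u,u'\rangle^2$.

Put $\beta=N(d/N)^{1/8}$ and $\delta=\beta/\sqrt{dN}=(N/d)^{3/8}$. Replacing $\max_VQ$ by $\beta^{-1}\log\sum_Ve^{\beta Q}$ changes it by at most $N\log2/\beta=o(1)$. Given all summands but one, this smoothed maximum is a constant plus $\psi(\delta)/\beta$. Here $\psi(y)=\log\nu(e^{y\xi})$, and $\nu$ is a probability measure on $V$ that does not depend on the remaining summand $\xi$.

The expectations of $\psi'(0)$ and $\psi''(0)$ agree for the two kinds of summand. Furthermore,

$$|\psi'''(y)|\le8\,\nu(|\xi|^3e^{y\xi})\,\nu(e^{-y\xi}),$$

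which has bounded expectation for $0\le y\le1/8$ by Cauchy–Schwarz. Replacing all $d$ summands therefore changes the expectation by $O(d\delta^3/\beta)=O((N/d)^{1/4})$.

Finally, $Y=\max_V\|Z^Tu\|$ is 1-Lipschitz, so $\operatorname{Var}(Y^2)\le4\mathbb EY^2=O(d)$. Thus $\max_VQ_Z$ has variance $O(1/N)$. □

### 4.3 Finalizing the proof

**Proof of Theorem 1** The number of rare points converges to a Poisson variable with mean $t$. Condition on $s$, with this number equal to a fixed $j$, and put $\theta=2P_*\sqrt{\lambda/t}$.

*The partition.* We have $\|\mu\|^2=(\theta+o(1))\sqrt{dN}$ and $\|Z\mu\|=O_P(\|\mu\|\sqrt N)=o_P(\sqrt{dN})$. So, uniformly in $T$,

$$S(T):=\frac{\|X^Tu_T\|^2-d}{\sqrt{dN}}=Q_Z(u_T)+\theta\langle s,u_T\rangle^2+o_P(1).$$

Here $\langle s,u_T\rangle^2\le\min(j,j^2/|T|)$. If $j\ge1$, the set of rare points has score $j\theta+o_P(1)$. With Lemmas 1 and 2 we obtain, for every fixed $\varepsilon\in(0,\frac12)$:

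- $\max_TS(T)\ge\max(j\theta,2P_*)-o_P(1)$;
- $S(T)\le j\theta+2\sqrt{H(\varepsilon)}+o_P(1)$ for all $|T|\le\varepsilon N$;
- $S(T)=Q_Z(u_T)+o_P(1)$ for all $|T|>\varepsilon N$.

Together with the strict inequality of Lemma 1, these show that every $\hat T$ with $S(\hat T)\ge\max S-o(1)$ satisfies, in probability,

$$\frac{|\hat T|}N\to\begin{cases}0&\text{if }j\theta>2P_*,\\ \frac12&\text{if }j\theta<2P_*.\end{cases}\tag{6}$$

The assumption on $t$ excludes equality.

*The fitted means.* A mixture density is at most $\max_l\varphi_{m_l}$, and with equal weights it is at least half of that. The means of all three learners thus have a 2-means training cost within $2N\log2$ of the optimum.

Partition the sample by nearest fitted mean, with group sizes $n_l$ and averages $\bar x_l$. Both groups are nonempty with probability tending to one, since by (3) an optimal split gains $(1+o_P(1))d$. The training cost is the within-group sum of squares plus $\sum_ln_l\|m_l-\bar x_l\|^2$. As $N=o(\sqrt{dN})$, the partition satisfies (6), and $n_l\|m_l-\bar x_l\|^2=o(d)$.

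All $N$ singular values of $X$ are $(1+o_P(1))\sqrt d$. Therefore

$$\|m_l\|^2=(1+o_P(1))\,d/n_l.\tag{7}$$

Put $r=\min_l\|m_l\|$. Then $Nr^2/d$ tends to 1 in the first case of (6), and to 2 in the second.

*The risks.* For any vector $v$ and $0<\eta\le1$, we have $\|z-v\|^2\ge\|z\|^2+(1-\eta)\|v\|^2-g^2/\eta$, where $g$ is the coordinate of $z$ along $v$. This gives the lower bound in

$$(1-p)(1-\eta)r^2-2/\eta\le R_D(m)-d\le(1+p)r^2+2p\|\mu\|^2,$$

and using only the shorter mean gives the upper bound. The lower bound with $\eta=1$ and the choice $m=\{0,\mu\}$ also show that $d-2\le\inf R_D\le d$. Since $p\|\mu\|^2=o(d/N)$, the excess squared loss is $(1+o_P(1))r^2$.

For the likelihood learners, choose $l$ with $\sum_ir_{il}\ge N/2$. By (1), $w_l\ge\frac12$ and $\|m_l\|^2\le2\|X\|^2/N$. In view of (7), this forces $\|m_l\|=(1+o_P(1))r$ in both cases of (6). The entropy of $D$ exceeds that of $\varphi$ by between $0$ and $\log2$, so

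$$R_D(m)-d-2\log2\le2\,\mathrm{KL}(D\|\hat f)\le(1+p)\|m_l\|^2+2p\|\mu\|^2+2\log2.$$

Thus $2\,\mathrm{KL}(D\|\hat f)=(1+o_P(1))r^2$ as well.

The bound $r^2\le2\|X\|^2/N$ also holds for 2-means, and $\|X\|^2/d$ is bounded in $L^2$ without conditioning. The three risks, multiplied by $N/d$, are therefore uniformly integrable. Consequently $NE_{\rm hard}/d$, $2NE_{\rm soft}/d$, and $2NE_{\rm ML}/d$ tend to $1+\Pr(\mathrm{Poisson}(t)<\sqrt{t/\lambda})=t\Psi(t)$. □

## 5 Proof of Theorem 2

With $N=\alpha d$, a spare component gains about $d\log\log\alpha$ in log-likelihood by overfitting. This is unbounded, so the gain must increase between some $\alpha$ and $\alpha+1$. We place a rare cluster at such a distance that one observation from it wins the spare component at the first sample size, but not at the second.

### 5.1 A parameterized mixture with a rare component

Let $N=\alpha d$, where $\alpha$ is a sufficiently large integer that stays fixed as $d\to\infty$. Put

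$$\rho=\log\alpha,\qquad L=\log\log\alpha.$$

Positive constants $c,C$ depend only on $k$ and may change between lines. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on the other fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(d^{-q})$ for every $q$.

**Definition 2** (the $(\alpha,\lambda,\tau)$-problem) Let $\lambda\ge1$ be fixed. Let $\tau$ be bounded in $d$ and larger than a sufficiently large constant that depends on $k$. With $e_l$ the coordinate vectors, $D=\sum_l\pi_l\varphi_{\mu_l}$ has

$$\mu_1=0,\qquad\mu_2=\sqrt{2\tau d}\,e_2,\quad\pi_2=\lambda/N,\qquad\mu_l=d^2e_l,\quad\pi_l=d^{-3/4}\quad(3\le l\le k),$$

and $\pi_1$ takes the remaining mass.

Write $x_i=\mu_{y_i}+z_i$, with labels $y_i$ and standard normal $z_i$ that form the rows of $Z$. Let $n_l$, $\bar x_l$, and $\bar z_l$ be the count and averages for label $l$, and put $j=n_2$. Standard tail bounds give, w.o.p.:

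- $j\le\log d$, and $n_l=(1+o(1))\alpha d^{1/4}$ for $l\ge3$;
- $\|z_i\|^2\le2d$ and $|\langle e_2,z_i\rangle|\le\log d$ for all $i$, and $\|Z\|^2\le9N$;
- $n_l\|\bar z_l\|^2=d+o(d)$ whenever $n_l\ge1$.

In addition, w.o.p., all sets of indices $T$ satisfy

$$\Big\|\sum_{i\in T}z_i\Big\|^2\le|T|\big(8d+4\rho\min(|T|,N-|T|)\big).\tag{8}$$

This follows from a union bound, using $\Pr(\chi_d^2\ge y)\le2^{d/2}e^{-y/4}$ and $\log\binom Ns\le s\rho+Ne^{-\rho}=s\rho+d$.

Let $\mathcal F$ consist of the mixtures in $\mathcal G_2$ whose means have norm at most $\rho$. For $f\in\mathcal F$, the function $\ell_f=\log(f/\varphi)$ is $\rho$-Lipschitz and satisfies $|\ell_f(x)|\le\rho\|x\|+\rho^2/2$. We measure the gain from overfitting by

$$\Gamma(f)=\sum_{i=1}^N\ell_f(z_i),\qquad\Gamma^*=\max_{\mathcal F}\Gamma,\qquad\gamma=\gamma_d(\alpha)=\mathbb E\Gamma^*/d.$$

Note that $\gamma$ depends on neither $\lambda$ nor $\tau$. As $\Gamma^*$ is $\rho\sqrt N$-Lipschitz in $Z$,

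$$\Gamma^*=\gamma d+o(d)\quad\text{w.o.p.}\tag{9}$$

Maximum likelihood maximizes $\Lambda(f)=\sum_i\log(f(x_i)/\varphi(z_i))$ over $\mathcal G_k$. We call a mixture *crowded* if at least two of its means have norm at most $\rho$, and *spread* otherwise.

### 5.2 Five preparatory lemmas

Lemmas 3 and 4 determine the order of $\gamma$ and bound the test loss caused by overfitting. Lemmas 5 and 6 describe competitive spread and crowded mixtures. Lemma 7 determines which kind is selected and what its risk is.

**Lemma 3** *For large $d$, we have $\gamma\ge cL$.*

**Proof** Put

$$b=\tfrac12\sqrt{\log\alpha},\qquad A=\tfrac1{32}\log b,\qquad w=\sqrt{Ae^{-b^2}/\alpha}.$$

Let $\vartheta$ equal $b$ with probability $w$ and $-wb/(1-w)$ otherwise. Then $\mathbb E\vartheta=0$ and $|\mathbb E\vartheta^r|\le2wb^r$ for $r\ge1$. For a unit vector $u$, let $f_u=\mathbb E\varphi_{\vartheta u}\in\mathcal F$. With $q=\langle u,u'\rangle$ and an independent copy $\vartheta'$,

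$$\int\frac{f_uf_{u'}}\varphi=\mathbb Ee^{q\vartheta\vartheta'}=1+\kappa(q),\qquad\kappa(q)=\sum_{r\ge2}\frac{(\mathbb E\vartheta^r)^2q^r}{r!}.$$

It follows that

$$\alpha|\kappa(q)|\le4A\min\big(1,\tfrac12b^4q^2e^{-b^2(1-|q|)}\big)\le-\tfrac14\log(1-q^2).$$

For the last step, use $4A\le\frac14\log(b/2)$ when $|q|\ge1-1/b$, and $2Ab^4e^{-b}\le\frac14$ otherwise.

Let $\mathbb Q$ be the law of $N$ independent draws from $f_u$, with one uniformly random $u$. Its density with respect to $\varphi^{\otimes N}$ has second moment

$$\mathbb E(1+\kappa(q))^N\le\mathbb E(1-q^2)^{-d/4}\to\sqrt2,\tag{10}$$

because $q^2$ has the Beta$(\frac12,\frac{d-1}2)$ distribution.

Next let $V=f_u/\varphi-1$, with moments taken under $\varphi$. Then

$$\mathbb EV^2=\mathbb E\big(e^{\vartheta\vartheta'}-1-\vartheta\vartheta'\big)\ge w^2(e^{b^2}-1-b^2).$$

The triangle inequality gives $\|V\|_3\le w(e^{b^2}+1)+Cwb\le2we^{b^2}$, so that $\mathbb E|V|^3\le8(A/\alpha)A^{1/2}\alpha^{-1/8}$. Since $(1+V)\log(1+V)\ge V+V^2/2-V^3/6$, we get $\mathrm{KL}(f_u\|\varphi)\ge A/(3\alpha)$ for large $\alpha$.

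By the law of large numbers, $\mathbb Q(\Gamma^*\ge Ad/4)\to1$. By (10) and Cauchy–Schwarz, this event has probability bounded away from zero under $\varphi^{\otimes N}$. Now (9) gives $\gamma\ge A/4-o(1)$, and $A=(L-\log4)/64$. □

**Lemma 4** *W.o.p., every $f\in\mathcal F$ with $\Gamma(f)\ge0$ satisfies $\Gamma(f)+N\,\mathrm{KL}(\varphi\|f)\le CLd$. In particular, $\gamma\le CL$ for large $d$.*

**Proof** First fix a one-dimensional two-component mixture $g$ with means in $[-\rho,\rho]$. Let $\ell=\log(g/\varphi)$, let $Y$ be standard normal, and put $h^2=\mathbb E(e^{\ell(Y)/2}-1)^2$.

*Step 1: the derivative of $\ell$.* We prove the following bound, which is in the spirit of Jiang and Zhang (2009):

$$I:=\mathbb E\ell'(Y)^2\le C\rho^8(h^2+1/\alpha).\tag{11}$$

Use $|y|\le(2+|y|)|e^{y/2}-1|$ at $y=\ell(Y)$ when $|Y|\le\rho$, and the normal tail otherwise. This gives $\mathbb E\ell(Y)^2\le C\rho^4h^2+1/\alpha$.

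Up to an affine term, $\ell(y)=\log(1+e^{\beta y+\beta'})$ with $|\beta|\le2\rho$. The logistic function is bounded by 1 on the strip $|\operatorname{Im}z|\le\pi/2$, so Cauchy's estimate gives $|\ell^{(r)}|\le(2\rho r)^r$ for $r\ge2$.

Let $c_n$ be the orthonormal Hermite coefficients of $\ell$, so that $\mathbb E\ell^{(r)}(Y)^2=\sum_nn(n-1)\cdots(n-r+1)c_n^2$. With $r=\lceil\rho\rceil$ and $M=8e\rho^2r^2$,

$$\sum_{n>M}nc_n^2\le M(2/M)^r(2\rho r)^{2r}=Me^{-r}\le M/\alpha.$$

Thus $I\le M(\mathbb E\ell(Y)^2+1/\alpha)$, which proves (11).

*Step 2: all directions.* We show that, w.o.p., all unit vectors $u$ satisfy

$$G(u):=\sum_i\ell(\langle u,z_i\rangle)\le-Nh^2/2+CLd.\tag{12}$$

For fixed $u$, we have $\mathbb Ee^{G(u)/2}=(1-h^2/2)^N$. Hence $\Pr(G(u)>-Nh^2+2y)\le e^{-y}$.

Suppose that $u,u'$ make an angle of at most $\theta$. Following Pisier (1986), write $\ell(\langle u,z\rangle)-\ell(\langle u',z\rangle)$ as an integral along the arc between them. At each point of the arc, the integrand is distributed as $\ell'(Y)Y'$, with $Y'$ an independent standard normal variable. Jensen's inequality and $|\ell'|\le\rho$ give

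$$\mathbb E\exp\frac{\ell(\langle u,z\rangle)-\ell(\langle u',z\rangle)}{\rho\theta}\le\mathbb Ee^{\ell'(Y)^2/(2\rho^2)}\le1+I/\rho^2.$$

Therefore $\Pr\big(G(u)-G(u')>\theta(NI/\rho+\rho y)\big)\le e^{-y}$.

For $n\ge0$, take nets of angular mesh $\theta_n=\rho^{-8}2^{-n}$ and size at most $(5/\theta_n)^d$. Link every point of net $n+1$ to a nearest point of net $n$. Apply the first tail bound on net 0 with $y=2d\log(5/\theta_0)$, and the second on the links with $y=2d\log(5/\theta_{n+1})$. Outside an event of probability at most $\sum_n(\theta_n/5)^d$, every net point, and by continuity every $u$, satisfies

$$G(u)\le-Nh^2+4d\log\frac5{\theta_0}+\sum_{n\ge0}\theta_n\Big(\frac{NI}\rho+2\rho d\log\frac5{\theta_{n+1}}\Big).$$

By (11), the sum is at most $(C/\rho)(Nh^2+d)$. This proves (12).

The parameters of $g$ range over a compact set that does not depend on $d$. On this set $h^2$ is continuous, and $\ell$ is continuous in the norm $\sup_y|\ell(y)|/(1+y^2)$. Since $\sum_i(1+\langle u,z_i\rangle^2)\le10N$, a finite grid of parameters, independent of $d$, extends (12) to all $g$ simultaneously.

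*Step 3: from $h^2$ to KL.* Let $a$ be the mean of a component of $g$ with weight at least $\frac12$. The total variation distance between $g$ and $\varphi$ is at most $h$. Testing against $e^{-y^2/2}$ thus gives $(1-e^{-a^2/4})/(2\sqrt2)\le h$. If $h$ is below a small absolute constant, then $a^2\le Ch\le1$, and so $\ell(y)\ge ay-2$.

Now $\mathrm{KL}(\varphi\|g)=\mathbb E(e^\ell-1-\ell)$. Where $\ell\ge-3$, the integrand is at most $C(e^{\ell/2}-1)^2$. Elsewhere $|aY|>1$, and the integrand is at most $2+|aY|\le3(aY)^4$. Hence $\mathrm{KL}(\varphi\|g)\le Ch^2$ for small $h$.

*Step 4: general $f$.* The two means of $f\in\mathcal F$ differ by a multiple of a unit vector $u$, and share their component $v$ orthogonal to $u$. For a suitable $g$,

$$\ell_f(x)=\langle v,x\rangle-\tfrac12\|v\|^2+\ell(\langle u,x\rangle),\qquad\mathrm{KL}(\varphi\|f)=\tfrac12\|v\|^2+\mathrm{KL}(\varphi\|g).$$

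By (8), $\sum_i\langle v,z_i\rangle\le N\|v\|^2/4+8d$. With (12), this yields

$$\Gamma(f)\le CLd-N\|v\|^2/4-Nh^2/2.$$

If $\Gamma(f)\ge0$, then $\|v\|^2+h^2\le CL/\alpha$, and Step 3 gives the first claim. The second follows from $\Gamma^*\ge\Gamma(\varphi)=0$ and (9). □

**Lemma 5** *W.o.p., every spread $f\in\mathcal G_k$ with $\Lambda(f)\ge-d$ has $\Lambda(f)\le9k^2d$. If also $j\ge1$, then $\Lambda(f)\le kd/2+o(d)$, and the means can be numbered such that*

$$\sum_ln_l\|m_l-\mu_l\|^2\le Cd,\qquad\varphi_{m_l}(x_i)\le e^{-d}\varphi_{m_{y_i}}(x_i)\quad\text{for }l\ne y_i.\tag{13}$$

**Proof** Let $\mu_{y_i}+v_i$ be a mean of $f$ nearest to $x_i$, and put $U^2=\sum_i\|v_i\|^2$. Then

$$\Lambda(f)\le\sum_i\langle z_i,v_i\rangle-U^2/2.\tag{14}$$

Let $n'$ count the points with label 1 whose nearest mean has norm above $\rho$, so that $U^2\ge n'\rho^2$. Group the points by label and nearest mean. This gives at most $k^2$ cells, on each of which $v_i$ is constant.

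Because $f$ is spread, every cell $T$ has $\min(|T|,N-|T|)\le n'+N-n_1$. By (8), $\|\sum_Tz_i\|^2\le|T|B^2$ with $B^2=9d+4U^2/\rho$. Cauchy–Schwarz now gives, for $\rho\ge32k^2$,

$$\Lambda(f)\le kUB-U^2/2\le k^2B^2-U^2/4\le9k^2d-U^2/8.$$

This proves the first claim, and shows that $U^2\le Cd$.

If $j\ge1$, every label occurs, so every $\mu_l$ has a fitted mean within distance $\sqrt{Cd}$. The true means are at least $\sqrt{2\tau d}$ apart and $\tau$ is large. Each therefore has exactly one such mean $m_l$, which is the nearest one for all points with label $l$.

We have $\|x_i-m_{y_i}\|\le C\sqrt d$, while $\|x_i-m_l\|\ge(\sqrt{2\tau}-C)\sqrt d$ for $l\neq y_i$. This proves (13). Maximizing (14) over the $m_l$ gives $\Lambda(f)\le\sum_ln_l\|\bar z_l\|^2/2=kd/2+o(d)$. □

**Lemma 6** *W.o.p., every crowded $f\in\mathcal G_k$ with $\Lambda(f)\ge-d$ has the form $w_0f_0+\sum_{l\ge3}w_l\varphi_{m_l}$, with $f_0\in\mathcal F$ and $\|m_l-\mu_l\|\le d^2/3$. Uniformly over these mixtures,*

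$$\Lambda(f)=\Gamma(f_0)-j\tau d+(k-2)d/2-\Pi(f)+o(d),\tag{15}$$

*where*

$$\Pi(f)=(n_1+n_2)\log\frac1{w_0}+\sum_{l\ge3}n_l\Big(\log\frac1{w_l}+\frac12\|m_l-\bar x_l\|^2\Big)\ge0.$$

*For any mixture of this form, (15) holds with "$\ge$", whatever the value of $\Lambda(f)$.*

**Proof** Since $f\le1$ and $\prod_if(x_i)\ge e^{-d}\prod_i\varphi(z_i)$, every $f(x_i)$ is at least $e^{-O(d^2)}$. A component whose mean is at distance at least $d^2/4$ from $x_i$ contributes at most $e^{-d^4/32}$. So each $\mu_l$ with $l\ge3$ has a fitted mean within $d^2/3$. Together with the two short means, these account for all $k$ components.

By the same estimate, we change $\Lambda(f)$ by $o(1)$ if we retain only $w_0f_0$ at points with label 1 or 2, and only $w_l\varphi_{m_l}$ at points with label $l\ge3$. Discarding terms always gives a lower bound, which accounts for the last sentence of the lemma.

Apart from the weights, a label $l\ge3$ now contributes $n_l\|\bar z_l\|^2/2-n_l\|m_l-\bar x_l\|^2/2$. A point with label 2 contributes

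$$\ell_{f_0}(x_i)-\tau d-\langle\mu_2,z_i\rangle=-\tau d+O(\sqrt d\log d).$$

The points with label 1 contribute $\Gamma(f_0)$, up to $O(d^{1/4})$ missing terms of size $O(\sqrt d)$. Summing gives (15). □

**Lemma 7** *Fix $\eta>0$. W.o.p., the maximum likelihood estimate $\hat f$ has the following properties.*

1. *It is crowded if $j=0$ or $j\tau\le\gamma-1-\eta$. It is spread if $j\tau\ge\gamma-1+\eta$.*
2. *If it is spread, then $\mathrm{KL}(D\|\hat f)\le C\lambda/\alpha$.*
3. *If it is crowded, then $\lambda\tau/\alpha-o(1)\le\mathrm{KL}(D\|\hat f)\le(\lambda\tau+CL)/\alpha$.*

**Proof** In Lemma 6, take a maximizer $f_0$ of $\Gamma$, $w_0=\pi_1+\pi_2$, $w_l=\pi_l$, and $m_l=\bar x_l$. This gives

$$\Lambda(\hat f)\ge\Gamma^*-j\tau d+(k-2)d/2-o(d).\tag{16}$$

If $j\ge1$, the candidate $\sum_l\pi_l\varphi_{\bar x_l}$ also gives $\Lambda(\hat f)\ge kd/2-o(d)$. In all cases $\Lambda(\hat f)\ge-d$, so Lemmas 5 and 6 apply.

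For $j=0$, the bound (16) exceeds $9k^2d$ by Lemma 3, so $\hat f$ is crowded. For $j\ge1$, the competing values are $(\gamma-1-j\tau+k/2)d$ and $kd/2$, up to $o(d)$. This proves part 1.

Suppose that $\hat f$ is spread, so that $j\ge1$. Put $t_l=N(w_l+e^{-d})/n_l$. Changing the weights to $n_l/N$ cannot increase the likelihood, so (13) implies $\sum_ln_l\log t_l\ge0$. Hence

$$\sum_ln_l(t_l-1-\log t_l)\le Nke^{-d}.$$

All terms are nonnegative, so $w_l=(1+o(1))n_l/N$ for each $l$. The log-sum inequality gives

$$\mathrm{KL}(D\|\hat f)\le\sum_l\pi_l\log\frac{\pi_l}{w_l}+\frac12\sum_l\pi_l\|m_l-\mu_l\|^2.$$

We have $\pi_l\le2\lambda n_l/N$ for all $l$, and both $\pi_1$ and $w_1$ tend to 1. The first sum is therefore at most $o(1)$, and the second is at most $C\lambda/\alpha$ by (13). This proves part 2.

Suppose that $\hat f$ is crowded. Comparing (15) with (16) gives $\Pi(\hat f)=o(d)$ and $\Gamma(f_0)\ge\Gamma^*-o(d)\ge0$. By convexity of KL,

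$$\begin{aligned}\mathrm{KL}(D\|\hat f)\le{}&\mathrm{KL}(\varphi\|f_0)+\frac{\pi_2}2(\|\mu_2\|+\rho)^2+\log\frac1{w_0}\\&+\sum_{l\ge3}\pi_l\Big(\log\frac1{w_l}+\|m_l-\bar x_l\|^2+\|\bar z_l\|^2\Big).\end{aligned}$$

The first term is at most $CL/\alpha$ by Lemma 4, and the second is $\lambda\tau/\alpha+o(1)$. The remaining terms total at most $C(\Pi(\hat f)+d)/N\le C/\alpha$.

For the lower bound, consider the set

$$\mathcal B=\{x:\ |\langle e_2,x\rangle-\|\mu_2\||\le\log d,\ \|x\|\le d\}.$$

We have $D(\mathcal B)\ge(1-o(1))\pi_2$ and $D(\mathcal B)=o(1)$. The locations of the fitted means in Lemma 6 give $\hat f(\mathcal B)\le e^{-(\tau-o(1))d}$. By data processing,

$$\mathrm{KL}(D\|\hat f)\ge D(\mathcal B)\log\frac{D(\mathcal B)}{\hat f(\mathcal B)}-D(\mathcal B)\ge\frac{\lambda\tau}\alpha-o(1).\qquad\square$$

### 5.3 Finalizing the proof

**Proof of Theorem 2** Take a large integer $\alpha_0\ge1/\varepsilon$. By Lemmas 3 and 4, there is an integer $\alpha_1>\alpha_0$ such that $\gamma_d(\alpha_1)\ge\gamma_d(\alpha_0)+1$ for all large $d$. For each such $d$, some integer $\alpha\in[\alpha_0,\alpha_1)$ therefore satisfies

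$$\gamma_d(\alpha+1)-\gamma_d(\alpha)\ge1/\alpha_1.$$

Although $\alpha$ may depend on $d$, it ranges over a finite set, so all previous estimates hold uniformly. Put

$$\lambda=\log L,\qquad\tau=\tfrac12\big(\gamma_d(\alpha)+\gamma_d(\alpha+1)\big)-1.$$

Then $cL\le\tau\le CL$. Let $D$ be the $(\alpha,\lambda,\tau)$-problem and $N=\alpha d$. The same distribution is the $(\alpha+1,\lambda',\tau)$-problem, where $\lambda'=\lambda(1+1/\alpha)\le\lambda+1$. We can thus apply Lemma 7, with $\eta=1/(2\alpha_1)$, at both $N$ and $N+d$.

By (1), all fitted means lie in the convex hull of the sample. Hence $\mathrm{KL}(D\|\hat f)\le(2d^2+\max_i\|z_i\|)^2$, which has a second moment that is polynomial in $d$. The exceptional events therefore contribute $o(1)$ to the expected risks.

At sample size $N$, the estimate is w.o.p. spread unless $j=0$. That event has probability at most $e^{-\lambda}=1/L$. So

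$$E_{\rm ML}(N)\le\frac1L\cdot\frac{\lambda\tau+CL}\alpha+\frac{C\lambda}\alpha+o(1)\le\frac{C\lambda}\alpha.$$

At sample size $N+d$, the estimate is w.o.p. crowded also when $j=1$. The probability of $j=1$ tends to $\lambda'e^{-\lambda'}\ge\lambda/(eL)$. So

$$E_{\rm ML}(N+d)\ge\frac\lambda{eL}\cdot\frac{\lambda\tau}\alpha-o(1)\ge\frac{c\lambda^2}\alpha.$$

The ratio of the two risks is thus at least $c\lambda=c\log\log\log\alpha$. Parts 2 and 3 of Lemma 7 also give $E_{\rm ML}(N+d)\le C\lambda L/\alpha$. Choosing $\alpha_0$ large enough makes the ratio larger than $K$ and this last bound smaller than $\varepsilon$. □

## 6 Discussion and conclusion

Loog et al. (2023) asked whether soft assignments or the log-likelihood benefit monotonicity. In the regime of Theorem 1, they leave the shape of the limiting curve unchanged. Theorem 2 shows that a correct model does not even guarantee monotonicity up to a constant factor. In its example, the added data make maximum likelihood far more likely to discard a true and well-separated cluster.

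The results have limits. Both use a cluster of weight roughly $1/N$ and a dimension that grows with $N$. They do not decide whether correctly specified maximum likelihood is weakly monotonic over $\mathcal G_k$ in a fixed dimension. The factor that we establish in Theorem 2 grows only as $\log\log\log(N/d)$, and we do not know its true order. Both theorems also concern global optimizers, so the behavior of EM and of Lloyd's algorithm is a separate question.

Two further problems seem natural. One is to find the analogue of $\Psi$ for $k>2$, which calls for a version of Lemma 1 for partitions into more than two groups. The other is whether a simple penalty can offset the growth of the overfitting gain and so remove the jumps. Without such a correction, more data can substantially harm these learners on the very distributions for which they were designed.
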